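# The approximation threshold of robust flows with adaptive mitigation

Claude

*Autonomous unpublished manuscript*

**MSC:** 90B06, 90C35, 90C47, 68Q17

**Keywords:** Adjustable robust optimization, Supply chain, Network flows, Approximation algorithms, Hardness of approximation

## Abstract

In the robust flow problem of Ackermann, Diessel and Krumke, a flow from suppliers to demand nodes is fixed, some suppliers fail, and the survivors use their residual capacity to make up for the loss. We determine how good a flow can be found in polynomial time, assuming P ≠ NP. Suppose that the total supplier capacity is at most η times the total demand. Let ρ(η) = (η−1)/η² for η ≤ 2 and ρ(η) = 1/4 for η ≥ 2. In every scenario, the flow that balances the utilization of the suppliers delivers at least 3/4 of what complete replanning could deliver, and it loses at most a fraction ρ(η) of the total demand against this benchmark. For scenario sets given by linear inequalities, we prove that improving either guarantee is NP-hard, even when the benchmark is only the best robust flow. Using the hardness of Uniform Sparsest Cut from a 2026 preprint, we obtain the same thresholds when all data are 0 or 1 and any Γ suppliers may fail. With the same result we show that a single cost constraint lowers the threshold from 3/4 to 1/2.

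## 1. Introduction

Orders in a supply chain are placed before anyone knows which suppliers will fail. After a failure, the remaining suppliers can be asked for more, but the shipments already agreed with them usually stay in force. The initial orders therefore decide where spare capacity will be available.

Ackermann et al. (2021) modeled this situation as a tri-level problem. A planner chooses a nominal flow, an adversary chooses the failures, and the planner adds a mitigation flow. They gave exact algorithms and proved that the worst-case shortage of a flow is NP-hard to compute. They also suggested studying the structure of robust solutions.

Their hardness proof does not show that good flows are hard to find, because in its instances every feasible flow is optimal. A planner, however, needs the flow more than its value. We therefore ask how well the nominal flow can be chosen in polynomial time, and how much it helps to know the scenario set.

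The answer is that one simple rule, which never reads the scenario set, has the best possible worst-case guarantee unless P = NP. The rule is to balance the utilization of the suppliers.

### 1.1. Previous work

Adjustable robust optimization goes back to Ben-Tal et al. (2004). Its approximability is well understood for covering problems with budgeted demand uncertainty, where affine policies match a nearly logarithmic hardness bound (Feige et al., 2007; El Housni and Goyal, 2021). Those results do not cover supplier failures. Bertsimas et al. (2013) study flows whose recourse is confined to the nominal flow values. Matuschke et al. (2017) study rerouting after the failure of one arc. We know of no approximation guarantee for the model of Ackermann et al. (2021), and of no hardness result for finding its nominal flow.

Balanced flows are the lexicographically optimal flows of Megiddo (1974) and Fujishige (1980). Their level structure reappears in the matching skeleton of Goel et al. (2012). The work closest to our algorithm is that of Feng et al. (2021), who show that balancing is 3/4-competitive when the demand in a bipartite matching problem arrives in two batches. Feng and Niazadeh (2022) extend this to any number of batches. Without arc capacities, our factor 3/4 is essentially theirs: the demand assigned to eventual survivors acts as the first batch and the lost demand as the second. Their impossibility results rest on the second batch being unknown. Such arguments do not apply to the robust problem, where all scenarios are part of the input and the optimal solution must also commit in advance.

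Our result for Γ failures starts from the constant-factor hardness of Uniform Sparsest Cut (OpenAI, 2026). Bonnet (2026) and Rashkovits (2026) observed that these instances have bounded total weight, and applied them to treewidth and Densest k-Subgraph. We turn them into bipartite graphs that either nearly fall apart or join any two large sets. Gaps of this kind were obtained from stronger hypotheses by Bansal and Khot (2009) and Manurangsi (2018). We also use the coupling method of Marton (1986) and a pruning argument from the theory of selective sets (Selman, 1979; Beigel et al., 1995; Ogihara, 1995).

### 1.2. Our contribution

We measure a flow by the amount it delivers after mitigation, which is the total demand minus the shortage. Ratios refer to this amount. Additive errors are the same for delivery and for shortage, and are given as fractions of the total demand. The over-capacity η is the total supplier capacity divided by the total demand, and

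$$
\rho(\eta):=\begin{cases}(\eta-1)/\eta^2, & 1\le\eta\le 2,\\ 1/4, & \eta\ge 2.\end{cases}
$$

Assuming P ≠ NP, the best guarantees achievable in polynomial time are as follows.

| Setting | Threshold | Attained by |
|---|---|---|
| Ratio | 3/4 | balanced flow |
| Additive error, over-capacity at most η | ρ(η) | balanced flow |
| Ratio under a cost budget | 1/2 | any flow within the budget |

For example, Ackermann et al. (2021) mostly use η = 1.1 in their experiments. At this over-capacity the threshold is 10/121, or about 8.3% of the demand.

The hardness results are our main contribution. For scenario sets given by linear inequalities, the first two rows have an elementary proof (Theorem 1). Theorem 2 shows that they remain valid when the scenarios are all sets of at most Γ failures and all data are 0 or 1. That theorem and the third row (Theorem 4) rely on one cited result from a recent preprint, which we state as Theorem A. On the algorithmic side, the bound ρ(η) and the treatment of arc capacities are new (Theorem 3).

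Section 2 defines the model. Section 3 proves the hardness results and Section 4 the matching guarantees. Section 5 treats risk measures and costs.

## 2. The model

Let $S$ be a set of suppliers with capacities $C_s\ge0$, and let $D$ be a set of demand nodes with demands $b_d\ge0$. Each pair $(s,d)$ has a capacity $c_{s,d}\ge0$, and we call it an arc if this capacity is positive. All data are rational. Sets as arguments denote sums, as in $b(U)=\sum_{d\in U}b_d$ and $f(A,U)=\sum_{s\in A}\sum_{d\in U}f_{s,d}$.

A *nominal flow* is a vector $f$ with

$$
0\le f\le c,\qquad f(s,D)\le C_s\quad(s\in S),\qquad f(S,d)=b_d\quad(d\in D).
$$

We assume that one exists and that $b(D)>0$. The over-capacity is $\eta=C(S)/b(D)\ge1$. We describe a scenario by its set $Y\subseteq S$ of *surviving* suppliers.

**Definition 1** (Delivery). The delivery $\operatorname{del}(f,Y)$ is the maximum of $g(Y,D)$ over all vectors $g$ on $Y\times D$ with

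$$
f_{s,d}\le g_{s,d}\le c_{s,d},\qquad g(s,D)\le C_s,\qquad g(Y,d)\le b_d\qquad(s\in Y,\ d\in D).
$$

The *shortage* is $b(D)-\operatorname{del}(f,Y)$. Replacing $f$ by $0$ gives $\operatorname{del}^*(Y)$, the delivery under complete replanning.

The difference $g-f$ is the mitigation flow of Ackermann et al. (2021). Clearly $\operatorname{del}(f,Y)\le\operatorname{del}^*(Y)$.

**Definition 2** (Robust Flow problem). Given a network and a scenario set $\mathcal Y$, find a nominal flow that maximizes $\min_{Y\in\mathcal Y}\operatorname{del}(f,Y)$. Equivalently, minimize the worst-case shortage.

We use the two kinds of scenario sets from their paper. An *implicit* scenario set is given by linear inequalities on the 0/1 vector of failures. The *Γ-robust* scenario set consists of all $Y$ with $|S\setminus Y|\le\Gamma$.

**Lemma 1** (Cut formula). *For every nominal flow $f$ and every $Y\subseteq S$,*

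$$
\operatorname{del}(f,Y)=\min_{U\subseteq D,\ A\subseteq Y}\Big(b(U)+C(A)-f(A,U)+c(Y\setminus A,\,D\setminus U)\Big).\tag{1}
$$

*The same formula with $f=0$ gives $\operatorname{del}^*(Y)$.*

**Proof.** By the max-flow min-cut theorem, the largest mitigation equals the minimum over $U$ and $A$ of

$$
\big(b(U)-f(Y,U)\big)+\big(C(A)-f(A,D)\big)+(c-f)(Y\setminus A,\,D\setminus U).
$$

Adding the surviving nominal flow $f(Y,D)$ gives (1). □

**Remark 1.** Since $f(A,U)\le f(Y,D)\le\operatorname{del}(f,Y)$, Lemma 1 implies $\operatorname{del}(f,Y)\ge\frac12\operatorname{del}^*(Y)$ for every nominal flow.

## 3. Hardness

In both theorems of this section, the algorithm only has to output a flow. It need not compute or certify the value of that flow.

**Theorem 1** (Implicit scenario sets). *Fix a rational $\eta\in(1,2]$ and $\varepsilon>0$. Consider instances with over-capacity $\eta$ and an implicit scenario set in which some nominal flow has worst-case shortage $0$. Unless P = NP, no polynomial-time algorithm finds, in every such instance, a nominal flow with worst-case shortage at most $(\rho(\eta)-\varepsilon)\,b(D)$.*

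For the Γ-robust scenario set we need the following result. It comes from the preprint OpenAI (2026, Theorem 1.1 and Sections 8.2–8.4), and the form with bounded total weight is recorded by Bonnet (2026, Lemma 3). We use it without proof.

**Theorem A** (Cut gap). *There is a constant $\tau>0$ such that the following holds for every integer $h\ge1$. There are an integer $W$ and a polynomial-time algorithm that maps a 3-CNF formula to a graph on $n\ge2$ vertices, with nonnegative rational edge weights of total at most $W$, such that:*

- *if the formula is satisfiable, some vertex set $Z$ with $\tau n\le|Z|\le(1-\tau)n$ has cut weight at most $1$;*
- *otherwise, every vertex set $Z$ has cut weight at least $h|Z|(n-|Z|)/n^2$.*

**Theorem 2** (Γ-robust scenario sets; uses Theorem A). *Fix a rational $\eta\in(1,2]$ and $\varepsilon>0$. Consider Γ-robust instances with*

$$
C_s=b_d=1,\qquad c_{s,d}\in\{0,1\},\qquad |S|=\eta|D|,\qquad \Gamma=|S|-|D|,
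$$

*in which some nominal flow has worst-case shortage at most $\varepsilon\, b(D)$. Unless P = NP, no polynomial-time algorithm finds, in every such instance, a nominal flow with worst-case shortage at most $(\rho(\eta)-\varepsilon)\,b(D)$.*

### 3.1. Eliminating one formula

A reduction cannot use the value of the returned flow, since this value is hard to compute. Instead, we encode several formulas in one network and use the supplier loads to discard one of them.

**Lemma 2** (Elimination). *Fix $N\ge2$. Suppose that a polynomial-time algorithm receives $N$ formulas in 3-CNF and names one of them, and that it never names a formula which is the only satisfiable one among the $N$. Then P = NP.*

**Proof.** To decide a formula $\varphi$, maintain a list that contains a satisfiable formula if and only if $\varphi$ is satisfiable. Start with $\varphi$ alone. For each variable in turn, replace every member by its two restrictions. Then, while the list has at least $N$ members, run the algorithm on $N$ of them and delete the one it names. Both steps preserve the invariant, and the list never has more than $2N$ members. At the end, all members are constants. □

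For the rest of this section, write

$$
\bar u:=1/\eta=p/N,\qquad M:=b(D),
$$

with integers $p<N\le2p$. Then $\rho(\eta)=\bar u(1-\bar u)$. For $i\in\mathbb Z_N$, let $J_i:=\{i,i+1,\dots,i+p-1\}\subseteq\mathbb Z_N$.

The reductions receive formulas $\varphi_i$, $i\in\mathbb Z_N$, and build suppliers of $N$ *types* $j\in\mathbb Z_N$. A supplier is *$i$-rigid* if its type lies in $J_i$, and *$i$-flexible* otherwise. Let $Q_i$ be the set of $i$-flexible suppliers. Each type is flexible for exactly $N-p$ indices. Hence, for every nominal flow $f$, we can find an index $i$ with

$$
f(Q_i,D)\ge(1-\bar u)M.\tag{2}
$$

We will arrange that, if $\varphi_i$ is the only satisfiable formula, leaving $Q_i$ idle is very good and every flow with (2) is bad.

**Proof of Theorem 1.** Fix an integer $t>1/\varepsilon$. The demand nodes are all vectors $v=(v_{i,k})$, indexed by $i\in\mathbb Z_N$ and $k\in[t]$, with entries in $\mathbb Z_N$. Each has demand $p$. For each type $j$ and each $v$ there is a supplier $(j,v)$ of capacity $1$, so the over-capacity is $\eta$. This supplier has a unit arc to $v$. For every $i$ for which it is flexible, it also has a unit arc to each node that differs from $v$ in a single coordinate $(i,k)$.

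For $m\in\mathbb Z_N$, put

$$
U_{i,k,m}:=\{v: v_{i,k}\in J_m\},\qquad Y_{i,k,m}:=\mathbb Z_N\times U_{i,k,m}.
$$

The scenario set consists of the scenario without failures and all $Y_{i,k,m}$ for which $\varphi_i$ is satisfiable. To represent it implicitly, we add suppliers of capacity $0$ whose failure bits encode truth assignments and auxiliary variables. Membership is then expressed by a CNF formula of polynomial size, and every clause is a linear inequality.

Suppose that $\varphi_i$ is the only satisfiable formula. Let every $i$-rigid supplier $(j,v)$ send one unit to $v$. In scenario $Y_{i,k,m}$, consider $N$ demand nodes that agree outside coordinate $(i,k)$. Of these, $N-p$ lose $p$ units each. Each of the other $p$ nodes has $N-p$ idle surviving suppliers, and these have arcs to all $N$ nodes. So this flow has worst-case shortage $0$.

Now let $f$ satisfy (2) for this $i$. Apply (1) with $U=U_{i,k,m}$ and $A=Y_{i,k,m}\cap Q_i$. We have $b(U)=\bar uM$ and $C(A)=(1-\bar u)M$, and no rigid survivor has an arc leaving $U$. The shortage is therefore at least $f(A,U)$. Each arc changes at most one coordinate. Hence an arc out of $Q_i$ lies in $A\times U$ for at least a fraction $\bar u(1-1/t)$ of the pairs $(k,m)$. Some scenario thus has shortage at least

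$$
\bar u(1-1/t)(1-\bar u)M>(\rho(\eta)-\varepsilon)M.
$$

Given an algorithm as in the theorem, run it and name an index that satisfies (2). If it returns no nominal flow within its time bound, name any index. By the last two paragraphs, the named formula is not the only satisfiable one. Lemma 2 gives P = NP. □

### 3.2. Products of expanding distributions

The Γ-robust scenario set cannot encode formulas, so we must move them into the network. In the new network, satisfiable formulas create hidden bottlenecks. Unsatisfiable ones give suppliers that can reach almost any shortage.

A *pair distribution* on a finite set $V$ is a symmetric probability distribution $\nu$ on $V\times V$. Let $\mu$ be its marginal. For $Z\subseteq V$, put

$$
\partial(Z):=\nu\big(Z\times(V\setminus Z)\big),\qquad \hat\mu(Z):=\min\{\mu(Z),1-\mu(Z)\}.
$$

Given $\lambda,\xi>0$, we call $\nu$ *expanding* if

$$
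\partial(Z)\ge4\lambda\,\hat\mu(Z)-\xi\qquad\text{for all }Z\subseteq V.\tag{3}
$$

The next lemma is a rescaling of Theorem A. It is proved in the appendix.

**Lemma 3** (Normalized cut gap). *Let $H$ and $1/\gamma$ be positive integers. There is a rational constant $\xi>0$, with $\lambda:=H\xi\le\gamma/8$, for which a 3-CNF formula can be mapped in polynomial time to a pair distribution $\nu$ with the following properties.*

- *All probabilities are multiples of $1/q$ for a polynomially bounded integer $q$.*
- *If the formula is satisfiable, some $Z$ has $\hat\mu(Z)\ge\tau/2$ and $\partial(Z)\le\xi$.*
- *Otherwise, $\nu$ is expanding.*

Along with $\nu$ we use its *mixing version* $\nu^\circ$. To sample it, draw $x$ from $\mu$. With probability $\gamma$, draw $y$ independently from $\mu$, and otherwise set $y=x$. This pair distribution has marginal $\mu$, and its probabilities are multiples of $\gamma/q^2$. It is always expanding, because $\gamma\mu(Z)(1-\mu(Z))\ge4\lambda\hat\mu(Z)$.

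The following lemma shows that, in a product of expanding distributions, any two large sets contain elements that are close.

**Lemma 4** (Large sets are close). *Let $\lambda\le1/2$, and let $\nu_1,\dots,\nu_n$ be expanding pair distributions with marginals $\mu_1,\dots,\mu_n$. Let $P$ be a set of sequences $((x_k,y_k))_{k\le n}$ with measure at least $\delta>0$ under $\bigotimes_k\nu_k$. Let $T$ be a set of sequences $(v_k)_{k\le n}$ with measure at least $\delta$ under $\bigotimes_k\mu_k$. Then some $(x,y)\in P$ and $v\in T$ satisfy*

$$
\big|\{k: v_k\notin\{x_k,y_k\}\}\big|\le n\xi+\frac4\lambda\ln\frac1\delta .
$$

**Proof.** Write $\mathrm{KL}$ for relative entropy. Suppose that an event has probabilities $a'$ and $a$ under distributions $\pi'$ and $\pi$, and let $g:=|\sqrt{a'}-\sqrt a|$. By the triangle inequality and the Hellinger bound,

$$
g^2\le\sum_\omega\Big(\sqrt{\pi'(\omega)}-\sqrt{\pi(\omega)}\Big)^2\le\mathrm{KL}(\pi'\|\pi).
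$$

Moreover, $|a'-a|\le2g\sqrt a+g^2\le\lambda a+2g^2/\lambda$. Applying this to the complementary event as well gives

$$
|a'-a|\le\lambda\min\{a,1-a\}+\frac2\lambda\mathrm{KL}(\pi'\|\pi).\tag{4}
$$

Consider one coordinate, with distributions $\nu$ and $\mu$. Let $\nu'$ and $\mu'$ be arbitrary distributions on $V\times V$ and $V$, and put $\Delta:=\mathrm{KL}(\nu'\|\nu)+\mathrm{KL}(\mu'\|\mu)$. By the max-flow min-cut theorem, there is a coupling of $(x,y)\sim\nu'$ and $v\sim\mu'$ with

$$
\Pr[v\notin\{x,y\}]\le\max_{Z\subseteq V}\big(\nu'(Z\times Z)-\mu'(Z)\big).
$$

We have $\nu(Z\times Z)=\mu(Z)-\partial(Z)$. Applying (4) to the events $Z\times Z$ and $Z$, and then using (3), we get

$$
\nu'(Z\times Z)-\mu'(Z)\le-\partial(Z)+\lambda\big(2\hat\mu(Z)+\partial(Z)\big)+\frac{2\Delta}\lambda\le\xi+\frac{2\Delta}\lambda .
$$

Now condition the two product measures on $P$ and on $T$, and sample both one coordinate at a time. In each step, take the law of the next coordinate of each sequence given its own past, and couple these two laws as above. This produces $(x,y)\in P$ and $v\in T$. By the chain rule, the expected values of $\Delta$ add up to the sum of the relative entropies of the two conditioned measures with respect to the product measures. That sum is at most $2\ln(1/\delta)$. So the claimed bound holds in expectation, and hence for some outcome. □

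### 3.3. The network for Γ failures

Let $\delta>0$ be small, with $1/\delta$ an integer. Constants in $O(\cdot)$ depend only on $N$ and $\tau$. Apply Lemma 3 with $\gamma:=\delta^3$ and $H:=\delta^{-6}$ to every $\varphi_i$. This gives constants $\xi,\lambda$ and pair distributions $\nu_i$ on sets $V_i$, with marginals $\mu_i$ and denominators $q_i$. Put

$$
t:=\Big\lceil\frac1{\lambda\xi}\Big\rceil,\qquad r:=\Big\lceil Nt\xi+\frac4{\lambda\delta}\Big\rceil .
$$

Then $t\xi\le2/\lambda$ and $\sqrt t\ge\delta^{-3}/\lambda$. Consequently,

$$
t\xi+r=O(\delta^2\sqrt t),\qquad 1/\sqrt t\le\delta^3,\qquad \gamma t+r=O(\delta^3t).\tag{5}
$$

Nodes carry labels with coordinates $(i,k)\in\mathbb Z_N\times[t]$. Let $M$ be any polynomially bounded positive multiple of $p\prod_i(q_i^2/\gamma)^t$. All demands and supplier capacities are $1$.

- **Demand nodes.** There are $M$ of them. The label $v$ of a uniformly random one has independent coordinates $v_{i,k}\sim\mu_i$.
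- **Suppliers.** There are $M/p$ of each type $j$. The label $(x,y)$ of a uniformly random one has independent coordinates $(x_{i,k},y_{i,k})$. Their law is $\nu_i$ if $j\in J_i$, and $\nu_i^\circ$ otherwise.
- **Arcs.** A supplier labeled $(x,y)$ has a unit arc to a demand node labeled $v$ if $v_{i,k}\in\{x_{i,k},y_{i,k}\}$ for all but at most $r$ coordinates.

By the choice of $M$, these distributions are realized exactly by repeating labels. Since $N$ and $t$ are constants, the construction takes polynomial time. We have $|S|=\eta M$. With $\Gamma:=|S|-M$, the scenarios are the sets $Y$ with $|Y|\ge M$.

For each $v$, there are exactly as many $i$-rigid suppliers with $x=v$ as demand nodes labeled $v$. Matching them gives a nominal flow $f^i$ that uses every $i$-rigid supplier fully and leaves $Q_i$ idle.

**Lemma 5** (A good flow). *If all formulas other than $\varphi_i$ are unsatisfiable, then every $Y\subseteq S$ satisfies*

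$$
\operatorname{del}(f^i,Y)\ge\min\{|Y|,M\}-\delta M .
$$

**Proof.** Mitigate with a maximal matching between $Y\cap Q_i$ and the demand nodes whose supplier failed. Let $T$ be the set of demand nodes that remain unserved. If $|T|<\delta M$, we are done.

Otherwise, fix an $i$-flexible type. Each of its $Nt$ coordinate distributions is a mixing version or comes from an unsatisfiable formula, so all of them are expanding. Its unmatched survivors have no arc to $T$. By Lemma 4 and the choice of $r$, there are fewer than $\delta M/p$ of them. There are $N-p\le p$ flexible types. Hence all but at most $\delta M$ survivors deliver one unit. □

**Lemma 6** (A bad scenario). *If $\varphi_i$ is satisfiable, then for every nominal flow $f$ there is a set $Y$ with $|Y|\ge M$ and*

$$
\operatorname{del}(f,Y)\le M-\bar u\,f(Q_i,D)+O(\delta M).
$$

**Proof.** We color the nodes so that few rigid suppliers can reach another color and little flexible flow runs between colors. The scenario then keeps $p$ of the $N$ colors.

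*The coloring.* Let $Z\subseteq V_i$ be the set from Lemma 3. Put $a:=\mu_i(Z)$, so that $a(1-a)\ge\tau/4$. For signs $\sigma\in\{-1,1\}^t$, define

$$
L_\sigma(v):=\frac1{\sqrt{t\,a(1-a)}}\sum_{k=1}^t\sigma_k\big(\mathbf 1_Z(v_{i,k})-a\big).
$$

Divide the real line into $N$ intervals of standard Gaussian measure $1/N$, indexed by $\mathbb Z_N$. The color of a demand node labeled $v$ is the index of the interval that contains $L_\sigma(v)$. The color of a supplier labeled $(x,y)$ is determined in the same way by $L_\sigma(x)$. Call the supplier *borderline* if $L_\sigma(x)$ is within $\delta$ of an endpoint of an interval.

Fix any $\sigma$. For a uniformly random demand node, or a uniformly random supplier of one type, the summands are independent, centered and bounded by $1$. By the Berry–Esseen theorem (Feller, 1971, Section XVI.5), the distribution function of $L_\sigma$ is within $O(1/\sqrt t)$ of the Gaussian one. Thus every color contains a fraction $1/N+O(\delta)$ of the demand nodes and of each supplier type. Also, only $O(\delta M)$ suppliers are borderline.

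*Rigid suppliers.* For an $i$-rigid supplier $s$, let $\kappa_s$ count the indices $k$ for which exactly one of $x_{i,k},y_{i,k}$ lies in $Z$. The average of $\kappa_s$ is at most $2t\xi$. Every neighbor of $s$, with label $v$, satisfies

$$
|L_\sigma(v)-L_\sigma(x)|=O\big((\kappa_s+r)/\sqrt t\big).
$$

By (5), this bound has average $O(\delta^2)$. By Markov's inequality, it exceeds $\delta$ for only $O(\delta M)$ suppliers. Let $R$ be the set of $i$-rigid suppliers with a neighbor of another color. Counting the borderline suppliers as well, we obtain $|R|=O(\delta M)$ for every $\sigma$.

*Flexible suppliers.* For $s\in Q_i$, let $\kappa'_s$ count the indices $k$ with $x_{i,k}\ne y_{i,k}$. These coordinates have law $\nu_i^\circ$, so the average of $\kappa'_s$ is at most $\gamma t$. Now choose $\sigma$ uniformly at random. For every fixed arc from $s$ to a node labeled $v$,

$$
\mathbb E_\sigma\big[(L_\sigma(v)-L_\sigma(x))^2\big]=O\big((\kappa'_s+r)/t\big).
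$$

Each supplier sends at most one unit. By Chebyshev's inequality and (5), the expected flow from $Q_i$ on arcs with $|L_\sigma(v)-L_\sigma(x)|>\delta$ is

$$
O\Big(\sum_{s\in Q_i}\frac{\kappa'_s+r}{\delta^2t}\Big)=O(\delta M).
$$

Fix a $\sigma$ for which this flow is at most its expectation. The borderline suppliers send $O(\delta M)$ in total. So all but $O(\delta M)$ of the flow from $Q_i$ joins nodes of equal color.

*The scenario.* For $m\in\mathbb Z_N$, let $U_m$ and $Y_m$ be the demand nodes and the suppliers with color in $J_m$. Each color lies in $p$ of the sets $J_m$. Hence some $m$ satisfies

$$
f(Y_m\cap Q_i,U_m)\ge\bar u\,f(Q_i,D)-O(\delta M).
$$

Up to errors of $O(\delta M)$, we have $|U_m|=\bar uM$, $|Y_m|=M$ and $|Y_m\cap Q_i|=(1-\bar u)M$. Add $O(\delta M)$ suppliers to $Y_m$, if necessary, to obtain $Y$ with $|Y|\ge M$. Let $A$ consist of $Y_m\cap(Q_i\cup R)$ and the added suppliers. No supplier in $Y\setminus A$ has an arc leaving $U_m$. By (1),

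$$
\operatorname{del}(f,Y)\le|U_m|+|A|-f(A,U_m)\le M-\bar u\,f(Q_i,D)+O(\delta M).\qquad\square
$$

**Proof of Theorem 2.** Choose $\delta\le\varepsilon$ so small that the error term in Lemma 6 is less than $\varepsilon M$. Given $N$ formulas, build the network, run the supposed algorithm, and name an index $i$ that satisfies (2). If no nominal flow is returned in time, name any index.

Suppose that $\varphi_i$ is the only satisfiable formula. By Lemma 5, the flow $f^i$ has worst-case shortage at most $\varepsilon M$, so the guarantee of the algorithm applies. But by Lemma 6 and (2), the returned flow has worst-case shortage greater than $(\bar u(1-\bar u)-\varepsilon)M=(\rho(\eta)-\varepsilon)M$. This is a contradiction. Lemma 2 now gives P = NP. □

## 4. Algorithm

We now match the bounds of Section 3. Suppliers of capacity $0$ ship nothing, so we ignore them here.

**Algorithm 1: Balanced Flow**

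1. Compute a nominal flow $f$ that minimizes $\sum_{s\in S}f(s,D)^2/C_s$.
2. When the scenario is revealed, add a maximum mitigation flow.

Step 1 is a convex quadratic program and can be solved exactly in polynomial time (Kozlov et al., 1980). We call its solution *balanced*.

**Theorem 3** (Guarantees of Algorithm 1). *Let $f$ be a balanced flow in a network with over-capacity $\eta$. For every $Y\subseteq S$,*

*(a)* $\operatorname{del}(f,Y)\ge\frac34\operatorname{del}^*(Y)$, *and*

*(b)* $\operatorname{del}(f,Y)\ge\operatorname{del}^*(Y)-\rho(\eta)\,b(D)$.

The *level* of a supplier is its utilization $u_s:=f(s,D)/C_s$. The level of a demand node is $u_d:=\max\{u_s:f_{s,d}>0\}$, with $u_d:=0$ if $b_d=0$.

**Lemma 7** (Levels). *If $u_s>u_d$, then $f_{s,d}=0$. If $u_s<u_d$, then $f_{s,d}=c_{s,d}$.*

**Proof.** The first claim holds by definition. Suppose that $u_s<u_d$ and $f_{s,d}<c_{s,d}$. Choose $s'$ with $f_{s',d}>0$ and $u_{s'}=u_d$. Since $u_s<1$, we can move a small amount of flow from $(s',d)$ to $(s,d)$. The objective changes at rate $2(u_s-u_{s'})<0$, a contradiction. □

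Fix $Y$, and let $(U,A)$ attain the minimum in (1). Put

$$
T:=D\setminus U,\qquad B:=Y\setminus A,\qquad F:=S\setminus Y,\qquad G:=\operatorname{del}^*(Y)-\operatorname{del}(f,Y).
$$

To bound the gap $G$, we turn $(U,A)$ into a cut for the replanning problem by changing it at the low and the high levels.

**Lemma 8** (Three classes). *Partition $[0,1]$, from left to right, into possibly empty intervals $I_1,I_2,I_3$. For a set of nodes, let the subscript $k$ select those with level in $I_k$. Then*

$$
G\le\sum_{s\in F_1}u_sC_s-\sum_{s\in A_1}(1-u_s)C_s+\sum_{s\in A_2}u_sC_s+\sum_{s\in B_3}(1-u_s)C_s.\tag{6}
$$

**Proof.** Bound $\operatorname{del}^*(Y)$ by Lemma 1 with the sets $D_1\cup U_2$ and $A_2\cup Y_3$. Subtracting the value of $(U,A)$ in (1) gives

$$
G\le b(T_1)-b(U_3)+C(B_3)-C(A_1)+f(A,U)+c(Y_1\cup B_2,\,T_2\cup D_3)-c(B,T).
$$

A pair that occurs in the first $c$-term but not in the second leads from a lower class to a higher one. By Lemma 7, it has $c_{s,d}=f_{s,d}$. Since $c\ge f$ everywhere, the bound stays valid if we replace $c$ by $f$ in both terms.

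Next write $b(T_1)-b(U_3)=f(S,T_1)-f(S,U_3)$ and collect the terms of each supplier. By Lemma 7, no supplier sends flow to a lower class. The contributions are therefore as follows.

| Supplier in | Contribution |
|---|---|
| $F_1$ | $f(s,T_1)-f(s,U_3)\le u_sC_s$ |
| $F_2\cup F_3$ | $-f(s,U_3)\le0$ |
| $A_1$ | $f(s,T_1)-f(s,U_3)-C_s+f(s,U)+f(s,T_2\cup D_3)=-(1-u_s)C_s$ |
| $A_2$ | $f(s,U)-f(s,U_3)\le u_sC_s$ |
| $A_3$ | $f(s,U)-f(s,U_3)=0$ |
| $B_1\cup B_2$ | $f(s,T_1)-f(s,U_3)+f(s,T_2\cup D_3)-f(s,T)=0$ |
| $B_3$ | $C_s-f(s,U_3)-f(s,T)=(1-u_s)C_s$ |

Summing over all suppliers proves (6). □

**Proof of Theorem 3.** In both parts we average (6) over a random partition.

(a) Let $\theta$ be uniform on $[1/4,1]$, and take $I_1=\emptyset$, $I_2=[0,\theta]$ and $I_3=(\theta,1]$. For every $u\in[0,1]$,

$$
u\Pr[u\in I_2]\le\tfrac43u(1-u)\le\tfrac13,\qquad (1-u)\Pr[u\in I_3]=\tfrac13(1-u)\max\{4u-1,0\}\le\tfrac u3 .
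$$

The last step uses $(1-u)(4u-1)=u-(2u-1)^2$. Hence $3G\le C(A)+f(B,D)$. On the other hand, inserting $b(U)\ge f(Y,U)$ and $c\ge f$ into (1) gives $\operatorname{del}(f,Y)\ge C(A)+f(B,D)$. Thus $3G\le\operatorname{del}(f,Y)$, which is (a).

(b) For $\eta\ge2$, the claim follows from (a) and $\operatorname{del}^*(Y)\le b(D)$. So let $\bar u:=1/\eta\in[1/2,1]$, and let

$$
\ell(u):=2\bar u(1-\bar u)^2\,u+\bar u^2(2\bar u-1)(1-u)
$$

be the tangent to $u^2(1-u)$ at $\bar u$. On $[0,1]$,

$$
\ell(u)-u^2(1-u)=(u-\bar u)^2(u+2\bar u-1)\ge0.\tag{7}
$$

Let $\theta$ be uniform on $[0,1]$, and put

$$
I_1:=\{u:\theta u\le\ell(u)\},\qquad I_3:=\{u\notin I_1:(1-\theta)(1-u)\le\ell(u)\}.
$$

Let $I_2$ be the rest of $[0,1]$. Both inequalities are linear in $u$. The first holds at $u=0$ and the second at $u=1$, so the three sets are intervals in the required order.

We claim that each supplier contributes at most $C_s\ell(u_s)$ to (6) in expectation. For $s\in F$ this follows from $u\Pr[u\in I_1]\le\ell(u)$. For $s\in B$ it follows from $(1-u)\Pr[u\in I_3]\le\ell(u)$. Let $s\in A$ and $u=u_s$. If $\Pr[u\in I_2]=0$, the expected contribution is at most $0$. Otherwise $0<u<1$ and

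$$
\Pr[u\in I_1]=\frac{\ell(u)}u,\qquad \Pr[u\in I_2]=1-\frac{\ell(u)}u-\frac{\ell(u)}{1-u}.
$$

By (7),

$$
u\Pr[u\in I_2]-(1-u)\Pr[u\in I_1]=\ell(u)+u-\frac{\ell(u)}{u(1-u)}\le\ell(u),
$$

which proves the claim. Since $\ell$ is affine and $\sum_sC_su_s=b(D)=\bar u\,C(S)$, we conclude that

$$
G\le\sum_{s\in S}C_s\,\ell(u_s)=C(S)\,\ell(\bar u)=\bar u(1-\bar u)\,b(D)=\rho(\eta)\,b(D).\qquad\square
$$

**Corollary 1** (Approximation thresholds). *For every scenario set, Algorithm 1 attains at least $3/4$ of the optimal worst-case delivery. If the over-capacity is at most $\eta$, its worst-case shortage exceeds the optimum by at most $\rho(\eta)\,b(D)$. Unless P = NP, no polynomial-time algorithm achieves a larger constant ratio or, for any fixed $\eta>1$, a smaller additive constant. The hardness holds for implicit scenario sets and, by Theorem A, for Γ-robust scenario sets with 0/1 data.*

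**Proof.** No nominal flow delivers more than $\operatorname{del}^*(Y)$, so Theorem 3 gives both guarantees. A better ratio would contradict Theorems 1 and 2 with $\eta=2$ and small $\varepsilon$. A better additive constant would contradict them at a rational over-capacity slightly below $\min\{\eta,2\}$, since $\rho$ is continuous and nondecreasing. □

## 5. Extensions and outlook

**Other risk measures.** Theorem 3 holds scenario by scenario. Hence both guarantees carry over to every criterion on the delivery that is monotone and commutes with positive scaling and with adding constants. Examples are the expectation, the lower-tail conditional value-at-risk, and the worst expectation over a family of distributions. The same flow serves for all of them.

**Costs.** Ackermann et al. (2021) suggest adding a budget for the cost of the nominal flow. This is one more row in their linear program, but it changes the threshold.

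**Theorem 4** (Cost budget). *Suppose that the nominal flow must respect a budget on a nonnegative linear cost. Every nominal flow within the budget attains at least $1/2$ of the optimal worst-case delivery. By Theorem A, unless P = NP, no polynomial-time algorithm achieves ratio $1/2+\varepsilon$ for any fixed $\varepsilon>0$. This holds even for Γ-robust instances with all capacities, demands and costs in $\{0,1\}$.*

**Proof.** The first claim follows from Remark 1.

For the second, fix $K$ and let $\psi_1,\dots,\psi_K$ be formulas. For each $k$, build the network of Section 3.3 with $N=2$, $p=1$, $\varphi_0=\psi_k$ and a fixed unsatisfiable $\varphi_1$. Use the same $M$ for all of them, and take their disjoint union. Flow from suppliers of type $0$ costs $1$ per unit, all other flow is free, and the budget is $M$. The instance is feasible, since using $f^1$ everywhere costs nothing. Choose Γ so that the scenarios are the sets of at least $M$ survivors.

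Run the supposed algorithm, and name an index $k$ such that the suppliers of type $0$ in network $k$ ship at most $M/K$. Suppose that $\psi_k$ is the only satisfiable formula. Using $f^0$ in network $k$ and $f^1$ in all others costs $M$. Lemma 5 applies to each of these flows, so together they deliver at least $(1-K\delta)M$ in every scenario.

In network $k$, the returned flow sends at least $(1-1/K)M$ from $Q_0$. Take the survivors given by Lemma 6 in this network, and let all other suppliers fail. The delivery is then at most

$$
\Big(\frac12+\frac1{2K}+O(\delta)\Big)M.
$$

If we first choose $K$ large and then $\delta$ small, this contradicts the ratio $1/2+\varepsilon$. Lemma 2, applied to $K$ formulas, gives P = NP. □

These results concern worst-case guarantees, and exact methods can still improve on the balanced flow in a given instance. In particular, the problem is a linear program of polynomial size when Γ is constant, whereas Γ grows with the network in Theorem 2. It would be useful to know which network structures allow better guarantees for large Γ. We also leave open the thresholds for integral nominal flows and for networks with transshipment nodes.

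## Appendix A: normalization of the cut gap

**Proof of Lemma 3.** Apply Theorem A with $h:=16H$. Let $w_{xy}$ be the edge weights, with weight $0$ for non-edges. Put

$$
W':=2W+1,\qquad \Lambda:=16HW'/\gamma,\qquad \xi:=2/\Lambda,\qquad q:=\Lambda n^2 .
$$

Then $\lambda=H\xi=\gamma/(8W')\le\gamma/8$.

We form a list of $q$ ordered pairs. For $x\ne y$, include $\lceil n^2w_{xy}\rceil$ copies of $(x,y)$. These are at most $W'n^2$ pairs in total. Include $(\Lambda-W')n$ copies of each loop $(x,x)$, and fill the remaining places with arbitrary loops. Let $\nu$ be the uniform distribution on the list. Its marginal satisfies $\mu(x)\ge(1-W'/\Lambda)/n$ for all $x$. Hence, for every $Z$ and $z:=|Z|/n$,

$$
\tfrac12\min\{z,1-z\}\le\hat\mu(Z)\le\min\{z,1-z\}+\frac{\gamma}{16H}.
$$

If the formula is satisfiable, the set $Z$ from Theorem A has $\hat\mu(Z)\ge\tau/2$. At most $2n^2$ pairs of the list leave it, so $\partial(Z)\le\xi$. If the formula is unsatisfiable, every $Z$ satisfies

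$$
\partial(Z)\ge\frac{h\,z(1-z)}\Lambda\ge4\lambda\min\{z,1-z\}\ge4\lambda\,\hat\mu(Z)-\xi.\qquad\square
$$

## References

Ackermann, H., Diessel, E., Krumke, S.O., 2021. Robust flows with adaptive mitigation. EURO J. Comput. Optim. 9, 100002.

Bansal, N., Khot, S., 2009. Optimal long code test with one free bit. In: Proceedings of FOCS 2009.

Beigel, R., Kummer, M., Stephan, F., 1995. Approximable sets. Inf. Comput. 120, 304–314.

Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A., 2004. Adjustable robust solutions of uncertain linear programs. Math. Program. 99, 351–376.

Bertsimas, D., Nasrabadi, E., Stiller, S., 2013. Robust and adaptive network flows. Oper. Res. 61, 1218–1242.

Bonnet, É., 2026. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558.

El Housni, O., Goyal, V., 2021. On the optimality of affine policies for budgeted uncertainty sets. Math. Oper. Res. 46, 674–711.

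Feige, U., Jain, K., Mahdian, M., Mirrokni, V., 2007. Robust combinatorial optimization with exponential scenarios. In: Proceedings of IPCO 2007.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley.

Feng, Y., Niazadeh, R., 2022. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

Feng, Y., Niazadeh, R., Saberi, A., 2021. Two-stage stochastic matching with application to ride hailing. In: Proceedings of SODA 2021.

Fujishige, S., 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. 5, 186–196.

Goel, A., Kapralov, M., Khanna, S., 2012. On the communication and streaming complexity of maximum bipartite matching. In: Proceedings of SODA 2012.

Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G., 1980. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20 (5), 223–228.

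Manurangsi, P., 2018. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. Algorithms 11 (1), 10.

Marton, K., 1986. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory 32, 445–446.

Matuschke, J., McCormick, S.T., Oriolo, G., 2017. Rerouting flows when links fail. arXiv:1704.07067.

Megiddo, N., 1974. Optimal flows in networks with multiple sources and sinks. Math. Program. 7, 97–107.

Ogihara, M., 1995. Polynomial-time membership comparable sets. SIAM J. Comput. 24, 1068–1081.

OpenAI, 2026. Constant-factor hardness of uniform sparsest cut. Preprint, 24 September 2026, github.com/openai/math.

Rashkovits, S., 2026. Constant-factor hardness for densest k-subgraph from a weighted cut gap. arXiv:2612.14509.

Selman, A.L., 1979. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Math. Syst. Theory 13, 55–65.
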